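\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm,cite,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Tight dimension-free storage--communication trade-offs for high-accuracy distributed non-convex optimization on expanders and grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many communication rounds can be saved in non-convex finite-sum optimization by choosing which agents store which samples. There are $M$ samples with $L$-smooth losses and $n\le M$ agents. Each agent stores at most $m\le M/2$ samples, so there is room for $c=nm/M\ge1$ copies of the data. Let $T=L\Delta/\epsilon$, where $\Delta$ is the initial gap and $\epsilon$ is the target squared gradient norm. We consider the high-accuracy regime in which $T$ exceeds a constant multiple of $nM$. A gradient tracking algorithm on replicated data, GT-DR, needs $\mathcal O(T/\ln(2c)+T/\ln(1/\rho))$ rounds on a network with mixing rate $\rho$. Conversely, in sufficiently high dimension, $\Omega(T/\ln(2c)+T/\ln(2q))$ rounds are necessary on every network of in-degree $q$. The lower bound covers all randomized first-order algorithms with any finite query budget, and a single dataset is hard for all allocations at once. The bounds agree up to constants on complete graphs and on expanders with $\rho\le(2q)^{-\Omega(1)}$. On a $\nu$-dimensional grid the optimal number of rounds is $\Theta(T(M/m)^{1/\nu})$. The main tool is a black-box reduction: finding a stationary point is at least as hard as solving a well-conditioned finite sum with a common minimizer to accuracy $e^{-\Omega(T)}$.
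\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed finite-sum optimization, a large dataset is spread over a network of agents, and the agents minimize the average loss by computing on their own samples and exchanging messages. Communication is often the expensive part. It is needed because the local objectives differ, and they differ because of the way the samples were allocated. In a computing cluster, this allocation is a design choice. The samples can be shuffled, balanced after inspection, or copied to several agents. It is therefore natural to ask how much communication the best allocation saves for a given amount of storage.

For a given allocation, the smooth non-convex problem has been studied in depth. D-GET \cite{dget}, GT-SARAH \cite{gtsarah} and GT-VR \cite{gtvr} combine gradient tracking \cite{next} with variance reduction. GT-VR, which is the starting point of this paper, is designed for networks with $\rho^2<1/3$ and uses $\mathcal O(\epsilon^{-1})$ rounds. DEAREST \cite{dearest} attains the leading order $T/\sqrt{1-\rho}$ on undirected networks, where $T=L\Delta/\epsilon$, together with a gradient complexity that is optimal even for individually smooth losses \cite{peng}. The lower bounds on communication in \cite{as15,scaman,sunhong,ludesa} split a chain-like function between two groups of agents. However, they let the adversary place the data. As noted in \cite{as15}, such constructions do not apply even to a random partition.

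A good allocation does help in several settings. For strongly convex problems, random partitions accelerate distributed methods \cite{dane,shamir16}. The closest work to ours is \cite{lee}, which fills spare memory with additional copies of samples and proves upper and lower bounds on rounds for strongly convex losses. For non-convex problems, $L$ can be replaced by a bound $\delta$ on the Hessian dissimilarity of \emph{every} agent \cite{patel,fedred}, while a bound on the \emph{average} dissimilarity suffices for convex problems \cite{fedred}. These results do not say what allocation and replication can achieve for general smooth non-convex losses.

The contributions of this paper are as follows. Throughout, $n\le M$, each agent stores at most $m\le M/2$ samples, $c=nm/M\ge1$, and samples do not move once they are allocated.
\begin{itemize}
\item[(1)] We design GT-DR, a gradient tracking algorithm with data replication. For $T\ge n$ it needs $\mathcal O(T/\ln(2c)+T/\ln(1/\rho))$ rounds on any network with a doubly stochastic matrix of mixing rate $\rho<1$. No statistical assumption on the samples is made.
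\item[(2)] We prove a lower bound on every directed network that holds for all allocations simultaneously, including those chosen with full knowledge of the data. It applies to all randomized first-order algorithms with a finite query budget, when $T$ exceeds a constant multiple of $nM$ and the dimension is large enough. In this regime it gives the optimal dimension-free number of rounds, up to constant factors, on complete graphs, expanders and grids. On a complete graph the answer is $\Theta(T/\ln(2c))$. Thus a $k$-fold saving of rounds costs $e^{\Theta(k)}$ copies of the data.
\item[(3)] We give a reduction that turns a well-conditioned finite sum whose components share a minimizer into a non-convex finite sum. Each bit of accuracy in the first problem costs $\mathcal O(1)$ units of $T$ in the second. The reduction acts on each sample separately, so it is valid for every network and allocation.
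\end{itemize}

Section \ref{sec:pre} fixes notation. Section \ref{sec:design} describes the problem and the algorithm. The results are stated in Section \ref{sec:result} and proved in Section \ref{sec:analysis}, with technical estimates in the appendix. Section \ref{sec:conclusion} concludes.

\section{Notations and Preliminaries}\label{sec:pre}
\subsection{Mathematical notations}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or multilinear map. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $[M]=\{1,\dots,M\}$, $a_+=\max\{a,0\}$ and $J=\frac1n\mathbf 1_n\mathbf 1_n^T$. The closed ball of radius $\varrho$ about the origin is $\mathbb B_\varrho$. For vectors $a_1,\dots,a_n$ held by the agents, $\bar a$ is their mean and $|a|=(\frac1n\sum_i\|a_i\|^2)^{1/2}$. In a directed graph, $\dist(\X',\X)$ is the length of a shortest path from $\X'$ to $\X$. An \emph{absolute} constant depends on no parameter, and in particular not on the dimension.

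\subsection{Expanders and regular families}
We use one published result. It follows from Friedman's theorem on random regular graphs \cite{friedman} for large $n$, and by taking $H=J$ for small $n$.
\begin{lemma}\label{lem:exp}
There is an absolute integer $d_0\ge2$ such that, for every $n$, some symmetric doubly stochastic $H\in\R^{n\times n}$ has at most $d_0$ nonzero entries per row and $\|H-J\|\le 1/200$.
\end{lemma}

The reduction starts from the following class of problems.
\begin{definition}\label{def:reg}
Let $\mu\in(0,1]$. Functions $\Phi_1,\dots,\Phi_M:\R^p\to[0,\infty)$ form a \emph{$\mu$-regular family} with solution $\theta^*\in\mathbb B_1$ if each $\Phi_j$ is $1$-smooth, $\Phi_j(\theta^*)=0$, and $\Phi=\frac1M\sum_j\Phi_j$ satisfies
\begin{align}\label{eq:rsi}
\langle\nabla\Phi(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2,\quad\forall\theta\in\R^p.
\end{align}
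\end{definition}
Condition \eqref{eq:rsi} is the restricted secant inequality \cite{zhangyin}, which is implied by strong convexity. Integrating it along a ray gives $\Phi(\theta)\ge\frac\mu2\|\theta-\theta^*\|^2$.

\section{Problem Description and Distributed Solver Design}\label{sec:design}
A strongly connected directed network $\mathcal G$ of $n$ agents has to solve
\begin{align}\label{eq:problem}
\min_{x\in\R^d}f(x)\triangleq\frac1M\sum_{j=1}^Mf_j(x).
\end{align}
An \emph{allocation} gives each agent a subset of $[M]$ of size at most $m$, such that every sample is stored somewhere. The objective does not depend on the allocation. We call $c=nm/M$ the \emph{replication factor}.

An \emph{$(R,Q)$-algorithm} runs in phases $0,1,\dots,R$, separated by $R$ communication rounds. The agents know the network, the allocation and the problem parameters, and they share a random seed. During a phase, an agent may adaptively query $(f_j(x),\nabla f_j(x))$ for any sample $j$ that it stores and any $x\in\R^d$. It makes at most $Q$ queries in total, whatever the answers. In a round, each agent may send its whole \emph{view}, that is, everything it has observed, to its out-neighbors. The output $\hat x$ is any function of the seed and of all final views.

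\begin{remark}
There is no linear-span restriction and no limit on message size. The output may be the network average of the iterates, as in \cite{gtvr}. A finite $Q$ is needed, since an agent could otherwise tabulate its losses and transmit the table.
\end{remark}

We now design the algorithm. Let $W$ be a doubly stochastic matrix such that $W_{ir}>0$ only if $r=i$ or $r$ is an in-neighbor of $i$, and let $\rho=\|W-J\|<1$. Set
\begin{align*}
\eta=\frac1{2L},\qquad s=\max\{1,\lfloor\log_{d_0}(c/2)\rfloor\},
\end{align*}
and let $g$ be the least positive integer with $\rho^g\le200^{-s}$. Split $[M]$ into $n$ blocks of size at most $\lceil M/n\rceil$, and let $F_r$ be $n/M$ times the sum of the losses in block $r$. Put $\hat H=H^s$ if $s\ge2$ and $\hat H=I_n$ if $s=1$. Agent $i$ stores the blocks $r$ with $\hat H_{ir}\neq0$ and works with
\begin{align*}
h_i=\sum_{r=1}^n\hat H_{ir}F_r,\qquad\text{so that}\quad\frac1n\sum_{i=1}^nh_i=f .
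\end{align*}

\begin{algorithm}[H]
\caption{GT-DR at agent $i$}\label{alg}
\begin{algorithmic}[1]
\State Initialize $x_i^1=0$ and $y_i^1=\nabla f(0)$, computed by flooding.
\For{$k=1,\dots,\bar k$}
\State Set $z_i^{k,0}=x_i^k$. For $t=0,\dots,s-1$, compute
$$z_i^{k,t+1}=z_i^{k,t}-\eta\big(\nabla h_i(z_i^{k,t})-\nabla h_i(x_i^k)+y_i^k\big).$$
\State Mix the estimates: $x_i^{k+1}=\sum_r[W^g]_{ir}z_r^{k,s}$.
\State Mix the trackers:
$$y_i^{k+1}=\sum_r[W^g]_{ir}\big(y_r^k+\nabla h_r(x_r^{k+1})-\nabla h_r(x_r^k)\big).$$
\EndFor
\end{algorithmic}
\end{algorithm}
The output $\hat x$ is uniform over the points $z_i^{k,t}$ with $i\le n$, $k\le\bar k$ and $t<s$.

\begin{remark}
For $s=g=1$, the iteration is that of GT-VR \cite{gtvr} with a snapshot refreshed at every step. Corrected local steps are taken from \cite{scaffold,kgt}. Replication along an expander was used in \cite{raviv} to tolerate stragglers. Here it makes a typical $h_i$ close to $f$, up to an error that is polynomially small in $c$. Errors can double at each non-convex step, so an agent can follow gradient descent for $\Theta(\ln(2c))$ steps without communicating.
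\end{remark}

\section{Convergence Result}\label{sec:result}
\begin{assumption}\label{ass}
\begin{itemize}
\item[(1)] Each $f_j$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.
\item[(2)] $n\le M$ and $M/n\le m\le M/2$.
\end{itemize}
\end{assumption}
We write $T=L\Delta/\epsilon$, and call $\hat x$ \emph{$\epsilon$-accurate} if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, and with $W$ as above, GT-DR stores at most $m$ samples per agent and satisfies
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{18L\Delta}{s\bar k}.$$
If $T\ge n$, it finds an $\epsilon$-accurate point with $\mathcal O(mT)$ queries per agent and
$$\mathcal O\Big(\frac T{\ln(2c)}+\frac T{\ln(1/\rho)}\Big)$$
rounds. The second term is zero if $\rho=0$.
\end{theorem}

The lower bound depends on the network through a partition of the agents.
\begin{definition}\label{def:part}
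Let $D\ge1$ be an integer and $\lambda>0$. A partition of the agents into cells is a \emph{$(D,\lambda)$-partition} if every cell $\X$ satisfies the following.
\begin{itemize}
\item[(1)] At most $3M/(4m)$ agents $i$ have $\dist(i,\X)<D$.
\item[(2)] With $\ell(\X',\X)=\max\{D,\dist(\X',\X)\}$, we have $\sum_{\X'}e^{-\lambda\ell(\X',\X)}\le\frac12$, where the sum is over all cells.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Suppose that $\mathcal G$ has a $(D,\lambda)$-partition into $N$ cells and that
$$T\ge CMN,\qquad R\le\frac{T}{C\lambda}.$$
For every $Q$ there is a dimension $d$ such that, for every $(R,Q)$-algorithm on $\R^d$, some dataset satisfying Assumption \ref{ass}(1) is hard in this sense: with probability at least $1/2$ over the seed,
$$\|\nabla f(\hat x)\|^2>4\epsilon\quad\text{under every allocation.}$$
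For a single allocation fixed before the dataset, the condition $T\ge CMN$ can be replaced by $T\ge C\ln(2N)$.
\end{theorem}

\begin{remark}
The query budget $Q$ affects only the dimension. That dimension is very large: it is exponential in $MN+\lambda R$. The theorem therefore limits dimension-free guarantees. It does not exclude gains from allocation in moderate dimension or at low accuracy.
\end{remark}

Theorem \ref{thm:lower} rests on the following reduction.
\begin{theorem}\label{thm:transfer}
For each $\mu\in(0,1]$ there is $C_\mu\ge1$ such that, for all integers $p,K\ge1$, there are a dimension $d$ and a map $\hat\theta:\R^d\to\mathbb B_{C_\mu2^K}\subset\R^p$ with the following property. Every $\mu$-regular family on $\R^p$ determines functions $\hat f_1,\dots,\hat f_M$ on $\R^d$, with average $\hat f$, such that
\begin{itemize}
\item[(1)] each $\hat f_j$ is $C_\mu$-smooth, and $\hat f(0)-\inf\hat f\le C_\mu K$;
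\item[(2)] a query to $\hat f_j$ can be answered, by a rule that does not depend on the family, from at most $K$ queries to $\Phi_j$ at points of $\mathbb B_{C_\mu2^K}$;
\item[(3)] $\|\nabla\hat f(x)\|\le1/C_\mu$ implies $\|\hat\theta(x)-\theta^*\|\le C_\mu2^{-K}$.
\end{itemize}
\end{theorem}

We combine the upper and lower bounds in the following sense.
\begin{definition}
The \emph{dimension-free round complexity} $R^*$ is the least $R$ for which there is a $Q$ such that, in every dimension, some allocation rule and some $(R,Q)$-algorithm are $\epsilon$-accurate on all datasets satisfying Assumption \ref{ass}(1). The allocation rule may depend on the dataset and on the seed.
\end{definition}

\begin{corollary}\label{cor:main}
Let Assumption \ref{ass}(2) hold, let every agent have at most $q$ in-neighbors, and let $C$ be a sufficiently large absolute constant.
\begin{itemize}
\item[(1)] If $T\ge Cnm$, then $R^*=\Omega(T/\ln(2c))$ on every network, and $R^*=\Theta(T/\ln(2c))$ on the complete graph.
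\item[(2)] If $T\ge CnM$, then on every network
$$R^*=\Omega\Big(\frac{T}{\ln(2\min\{c,q\})}\Big).$$
If $\rho\le(2\min\{c,q\})^{-\gamma}$ for some $\gamma>0$, GT-DR attains this bound up to a factor depending only on $\gamma$.
\item[(3)] If $T\ge CnM$ and $\mathcal G$ is a $\nu$-dimensional grid with equal sides, then $R^*=\Theta(T(M/m)^{1/\nu})$, with constants depending only on $\nu$.
\end{itemize}
\end{corollary}

\begin{remark}
Consider the setting of GT-VR with equal local sizes, so that $c=1$ and $\rho^2<1/3$. Part (1) and Theorem \ref{thm:upper} give $R^*=\Theta(T)$ once $T\ge CM$. In this regime, no partition of the samples and no finite amount of local work improves on gradient tracking by more than a constant factor. On a grid, it is optimal to pack one copy of the data into a subgrid, and further copies save at most a constant factor.
\end{remark}

The same arguments determine the value of average similarity. We say that $h_1,\dots,h_n$, with mean $f$, are \emph{$\delta$-similar on average} if for all $x,x'$
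\begin{align}\label{eq:sim}
\frac1n\sum_i\|\nabla(h_i-f)(x)-\nabla(h_i-f)(x')\|^2\le\delta^2\|x-x'\|^2 .
\end{align}
\begin{corollary}\label{cor:sim}
Let $0<\delta\le L$, $n\ge(2L/\delta)^C$ and $T\ge C\ln(2L/\delta)$, where $C$ is a sufficiently large absolute constant. On the complete graph, let agent $i$ have a first-order oracle for an $L$-smooth $h_i$. Over all instances with \eqref{eq:sim} and $f(0)-\inf f\le\Delta$, the dimension-free round complexity is
$$\Theta\Big(\frac{L\Delta}{\epsilon\ln(2L/\delta)}\Big).$$
\end{corollary}
Hence the rate $\delta\Delta/\epsilon$ available under uniform similarity \cite{fedred} does not extend to average similarity.

\section{Theoretical Analysis}\label{sec:analysis}
The analysis has three steps. (1) We prove a descent inequality for GT-DR. (2) We prove the reduction in Theorem \ref{thm:transfer}. (3) We construct a regular family that cannot be solved accurately in few rounds under any allocation. The remaining proofs then follow.

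\subsection{Descent of GT-DR}
\begin{proposition}\label{prop:descent}
Let each $h_i$ be $2L$-smooth, let their mean $f$ be $L$-smooth, and let $f(0)-\inf f\le\Delta$. Suppose that $\rho^g\le200^{-s}$, and that either $s=1$ or \eqref{eq:sim} holds with $\delta=2L\cdot200^{-s}$. Then Algorithm \ref{alg} with $\eta=1/(2L)$ satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le18L\Delta/(s\bar k)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:descent}.
\end{proof}

\subsection{The reduction}
The functions $\hat f_j$ form a chain of $K$ levels, in the spirit of \cite{carmon}. Level $l$ has to hold $\theta^*$ magnified by a factor of order $2^l$. Moving a variable over such a distance would cost too much function value. We therefore fold a large ball into the unit sphere, using random Fourier features \cite{rahimi}.

\begin{lemma}\label{lem:fold}
Let $r_0=1/400$. For all $p$ and $\varrho$ there are $d_1$ and a $C^\infty$ map $\varphi:\R^p\to\R^{d_1}$ with $\|\varphi\|=1$ whose first three derivatives are bounded by $5$. Moreover, on the open $r_0$-neighborhood $\mathcal U$ of $\varphi(\mathbb B_\varrho)$ there is a $C^\infty$ map $\pi:\mathcal U\to\mathbb B_{\varrho+1}$ with $\pi(\varphi(w))=w$ for $w\in\mathbb B_\varrho$, whose first two derivatives are bounded by an absolute constant.
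\end{lemma}
\begin{proof}
See Appendix \ref{app:fold}.
\end{proof}

We apply the lemma with $\varrho=2^K+1$. The next proposition provides a map $\Gamma$ that doubles the magnification, and bounded tests $\tau_j$ whose average recognizes the folded solution.

\begin{proposition}\label{prop:test}
There are $C_0\ge1$, $\gamma_0\in(0,1]$ and $r_1\in(0,r_0)$, depending only on $\mu$, such that $\|D\pi\|\le C_0$ and the following hold.
\begin{itemize}
\item[(a)] There is a map $\Gamma:\R^{d_1}\to\mathbb B_1$, independent of the family, with $\Gamma(\varphi(w))=\varphi(2w)$ for $\|w\|\le2^K$.
\item[(b)] For each $\omega\in(0,2^K]$ there are functions $\tau_j:\R^{d_1}\to[0,1]$ such that a query to $\tau_j$ is answered by a fixed rule from at most one query to $\Phi_j$, at a point of $\mathbb B_{(\varrho+1)/\omega}$. With $\tau=\frac1M\sum_j\tau_j$ and $e=v-\varphi(\omega\theta^*)$,
\begin{align}
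&\gamma_0\min\{\|e\|^2,1\}\le\tau(v)\le C_0\|e\|^2,\label{eq:t1}\\
&\langle\nabla\tau(v),e\rangle\ge\gamma_0\|e\|^2\quad\text{if }\|e\|\le r_1.\label{eq:t2}
\end{align}
\item[(c)] $D\Gamma$ and $\nabla\tau_j$ are bounded by $C_0$ and are $C_0$-Lipschitz.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:transfer}:}
\begin{proof}
Define the following constants, which depend only on $\mu$:
\begin{align*}
&a=\frac{\gamma_0r_1^2}4,\qquad r_2=\sqrt{\frac a{2C_0}},\qquad r_3=\frac{r_2}{4C_0},\\
&\kappa=\max\Big\{\frac8a,\frac{3C_0+2}{\gamma_0r_3}\Big\},\qquad\beta=\frac{r_2}{4C_0(\kappa+3)}.
\end{align*}
Note that $r_2\le r_1$ and $\beta\le r_2/16$. For $0\le l\le K$, let $\omega_l=2^lr_3/5$ and $v_l^*=\varphi(\omega_l\theta^*)$. Let $\tau_{l,j}$ be the tests for $\omega=\omega_l$, with average $\tau_l$.

Let $\sigma$ be a radial truncation of $\R^{d_1}$ that is the identity on $\mathbb B_2$, with $\|\sigma\|\le3$, $\|D\sigma\|\le1$ and $\|D^2\sigma\|$ bounded by an absolute constant. Let $\chi(b)=3b^2-2b^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right.

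The variable is $x=(v_l,b_l)_{l=1}^K$ with $v_l\in\R^{d_1}$ and $b_l\in\R$. With the conventions $v_0=\varphi(0)$, $b_0=1$ and $v_{K+1}=0$, define
\begin{align}\label{eq:fhat}
\hat f_j(x)=\sum_{l=1}^K\Big[&\tfrac12\|v_l\|^2+\tfrac\beta2(b_l-\tfrac12)^2\notag\\
&+\kappa\chi(b_l)\big(\tau_{l,j}(v_l)-a\big)\notag\\
&-\chi(b_{l-1})\langle\sigma(v_l),\Gamma(v_{l-1})\rangle\Big].
\end{align}
Put $\hat\theta(x)=\pi(v_K)/\omega_K$ if $v_K\in\mathcal U$, and $\hat\theta(x)=0$ otherwise.

The non-quadratic terms in \eqref{eq:fhat} are products of bounded factors with bounded Lipschitz derivatives, and each variable occurs in at most two summands. This proves (1). Property (2) follows from Proposition \ref{prop:test}(b).

For (3), suppose that $\|\nabla\hat f(x)\|\le\beta/4$. Write
\begin{align*}
\Xi_l&=\kappa(\tau_l(v_l)-a)-\langle\sigma(v_{l+1}),\Gamma(v_l)\rangle,\\
t_l&=\chi(b_{l-1})\Gamma(v_{l-1}).
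\end{align*}
The inner product in $\Xi_l$ is at most $3$ in absolute value, and
\begin{align}
\partial_{b_l}\hat f={}&\chi'(b_l)\Xi_l+\beta(b_l-\tfrac12),\label{eq:db}\\
\nabla_{v_l}\hat f={}&v_l-D\sigma(v_l)^Tt_l\notag\\
&+\chi(b_l)\big[\kappa\nabla\tau_l(v_l)-D\Gamma(v_l)^T\sigma(v_{l+1})\big].\label{eq:dv}
\end{align}

First, $b_l$ acts as a switch:
\begin{align}\label{eq:switch}
\Xi_l\ge1\Rightarrow\chi(b_l)\le\beta,\quad\ \Xi_l\le-1\Rightarrow\chi(b_l)\ge1-\beta .
\end{align}
Indeed, let $\Xi_l\ge1$. Then \eqref{eq:db} exceeds $\beta/4$ when $b_l>3/4$, and also when $b_l\in[1/2,3/4]$, where $\chi'\ge9/8$. So $b_l<1/2$. If $b_l\le0$, then $\chi(b_l)=0$. Otherwise $\chi(b_l)\le\chi'(b_l)\le\beta/4+\beta/2$. The second implication follows from the symmetry $b\mapsto1-b$.

We now prove by induction on $l$ that
\begin{align}\label{eq:ind}
\chi(b_l)\ge1-\beta,\qquad\|v_l-v_l^*\|\le r_3 .
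\end{align}
For $l=0$, this holds because $\varphi$ is $5$-Lipschitz and $\|\theta^*\|\le1$. Assume it for $l-1$, and put $e=v_l-v_l^*$. Since $\Gamma(v_{l-1}^*)=v_l^*$,
$$\|t_l\|\le1,\qquad\|t_l-v_l^*\|\le\beta+C_0r_3\le\tfrac5{16}r_2 .$$

Suppose that $\Xi_l\ge1$. Then $\tau_l(v_l)\ge a-2/\kappa\ge a/2$, so $\|e\|\ge r_2$ by \eqref{eq:t1}. The first line of \eqref{eq:dv} has norm at least $\frac{11}{16}r_2$ if $\|v_l\|\le2$, and at least $1$ otherwise. By \eqref{eq:switch}, the second line has norm at most $\beta C_0(\kappa+3)=r_2/4$. Hence $\|\nabla_{v_l}\hat f\|>\beta/4$, a contradiction.

Therefore $\Xi_l<1$, and $\tau_l(v_l)<a+4/\kappa<\gamma_0r_1^2$. By \eqref{eq:t1}, $\|e\|<r_1$, so $D\sigma(v_l)$ is the identity. Taking the inner product of \eqref{eq:dv} with $e$ and using \eqref{eq:t2} gives
\begin{align}\label{eq:radial}
\|e\|+\chi(b_l)\big(\kappa\gamma_0\|e\|-3C_0\big)\le\tfrac5{16}r_2+\tfrac\beta4\le\tfrac{r_2}2 .
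\end{align}
If $\|e\|>r_3$, the factor in parentheses is at least $2$. In all cases, then, $\|e\|\le r_2$. This gives $\tau_l(v_l)\le a/2$ and $\Xi_l\le3-\kappa a/2\le-1$, so $\chi(b_l)\ge1-\beta\ge1/2$. Now $\|e\|>r_3$ would make the left side of \eqref{eq:radial} at least $1$. This proves \eqref{eq:ind}.

For $l=K$, the segment from $v_K^*$ to $v_K$ lies in $\mathcal U$. Thus $\|\hat\theta(x)-\theta^*\|\le C_0r_3/\omega_K=5C_02^{-K}$, which proves (3).
\end{proof}

\subsection{A regular family that is hard for every allocation}
Fix a $(D,\lambda)$-partition with $N$ cells and a number of rounds $R$. A \emph{pattern} $\mathbf A=(A_\X)_\X$ assigns to each cell a subset of $[M]$ of size $\lceil M/4\rceil$. It \emph{avoids} an allocation if, for every $\X$, no sample of $A_\X$ is stored by an agent $i$ with $\dist(i,\X)<D$. By Definition \ref{def:part}(1), every allocation is avoided by some pattern. Let $\mathcal A$ be a nonempty set of patterns.

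We build a rooted tree. Apart from the root $o$, its nodes are the sequences
$$\alpha=(\mathbf A;\X_1,\dots,\X_h),\qquad\mathbf A\in\mathcal A,\ h\ge1,$$
whose length $\ell(\alpha)=\sum_{k<h}\ell(\X_{k+1},\X_k)$ is at most $R$. The children of $o$ are the nodes with $h=1$. The children of any other node are its extensions by one cell. The node $\alpha$ above carries the sample set $A_\alpha=A_{\X_h}$, and $A_o$ is any set of size $\lceil M/4\rceil$.

A node of depth $h$ has amplitude $a_\alpha=a_oB^h$, where $B\ge2$ is an absolute constant fixed below and $a_o$ is determined by $\sum_\alpha a_\alpha^2=1$. For each pattern, Definition \ref{def:part}(2) shows that the sum of $e^{-\lambda\ell(\alpha)}$ over depth $h$ is at most $N2^{1-h}$. So there are at most $2Ne^{\lambda R}$ nodes per pattern. Also $e^{-\lambda\ell(\X',\X)}\le1/2$ for all cells, so the depth is at most $1+\lambda R/\ln2$. Consequently,
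\begin{align}\label{eq:amp}
\ln(1/a_o)=\mathcal O\big(\ln(2N|\mathcal A|)+\lambda R\big).
\end{align}
The number of patterns enters only through an additive logarithm. This is why all allocations can be treated at once.

Each node has a block of variables $\theta_\alpha\in\R^{p_0}$ and a hidden unit vector $u_\alpha\in\R^{p_0}$. Put $z_\alpha=\langle\theta_\alpha,u_\alpha\rangle/a_\alpha$ and $\theta_\alpha^*=a_\alpha u_\alpha$. Fix three $C^\infty$ functions with bounded derivatives:
\begin{itemize}
\item $\xi:\R\to[0,1]$, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac34,\infty)$;
\item $\chi_0:\R\to[0,1]$, with $\chi_0(0)=1$ and $\chi_0=0$ on $[1,\infty)$;
\item $\zeta:\R\to[-4,4]$, with $\zeta(z)=z$ on $[-3,3]$ and $0\le\zeta'\le1$.
\end{itemize}
Define
\begin{align}
G_\alpha(\theta)&=\chi_0\Big(\sum_{\alpha'\text{ child of }\alpha}\xi(z_{\alpha'})^2\Big),\notag\\
\Lambda_\alpha(\theta)&=\tfrac12\|\theta_\alpha\|^2+a_\alpha^2G_\alpha(\theta)\big(\tfrac12-\zeta(z_\alpha)\big),\notag\\
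\Phi_j(\theta)&=\frac1{C_1}\sum_{\alpha:\,j\in A_\alpha}\Lambda_\alpha(\theta).\label{eq:hard}
\end{align}
The gate $G_\alpha$ is modeled on the smoothed indicator in \cite{arjevani}. It hides $u_\alpha$ until the directions of \emph{all} children of $\alpha$ have been found.

\begin{proposition}\label{prop:regular}
For suitable absolute constants $B$ and $C_1\ge1$, and for all unit vectors $u_\alpha$, the family \eqref{eq:hard} is $\mu$-regular with solution $\theta^*$ and $\mu=1/(8C_1)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:regular}.
\end{proof}

The next proof follows the usual method of hiding random directions from a distributed algorithm \cite{woodworth}.

\begin{proposition}\label{prop:hard}
For all $Q'$ and $\varrho'$ there is $p_0$ with the following property. Consider an $(R,Q')$-algorithm for \eqref{eq:hard} whose queries and output $\hat\theta$ always lie in $\mathbb B_{\varrho'}$. There are vectors $u_\alpha$ such that, with probability at least $1/2$ over the seed, $\|\hat\theta-\theta^*\|\ge\frac34a_o$ under every allocation avoided by a pattern in $\mathcal A$.
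\end{proposition}
\begin{proof}
Draw the $u_\alpha$ independently and uniformly from the unit sphere. Fix an allocation and a pattern $\mathbf A\in\mathcal A$ that avoids it.

We define an \emph{ideal run}, in which each agent has a set of \emph{known} nodes, initially empty. When an agent queries sample $j$, the answer is computed from \eqref{eq:hard} with $G_\alpha$ replaced by $0$ for every $\alpha$ that has a child unknown to the agent. Every other $\alpha$ with $j\in A_\alpha$ then becomes known to the agent. In a round, agents pass their views and known sets to their out-neighbors. An ideal answer involves $u_\alpha$ only if $\alpha$ is known after the query.

\emph{The root is never known.} We claim that if an agent $i\in\X_h$ knows $\alpha=(\mathbf A;\X_1,\dots,\X_h)$ in phase $t$, then
\begin{align}\label{eq:delay}
t>R-\ell(\alpha).
\end{align}
We use induction from the leaves. Some agent $i'$ learned $\alpha$ through its own query, in a phase $t'\le t-\dist(i',i)$. Let $\X'$ be its cell. Agent $i'$ stores a sample of $A_{\X_h}$, so $\dist(i',\X_h)\ge D$, and hence $\dist(i',i)\ge\ell(\X',\X_h)$. It suffices to show that
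$$t'>R-\ell(\alpha)-\ell(\X',\X_h).$$
If the extension of $\alpha$ by $\X'$ is a node, then $i'$ knew it in phase $t'$, and this is the induction hypothesis. Otherwise the right side is negative. This proves \eqref{eq:delay}. In particular, no agent of a cell $\X$ knows the node $(\mathbf A;\X)$ by phase $R$. So every agent misses a child of the root, and the root is never known.

\emph{Unknown directions are not guessed.} Call the ideal run \emph{bad} if an agent that does not know some node $\alpha$ queries a point with $z_\alpha\ge1/4$, or if the output has $z_o\ge1/4$. Fix $\alpha$, and consider a second ideal run in which $u_\alpha$ is replaced by an independent copy. By induction over queries and rounds, an agent that does not know $\alpha$ in the first run has the same view and known set in both runs. Its next query is then the same in both runs. For $\alpha=o$, the outputs also coincide.

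Every point produced in the second run is independent of $u_\alpha$. By Chebyshev's inequality, it has $z_\alpha\ge1/4$ with probability at most $16\varrho'^2/(p_0a_o^2)$. Take a union bound over the nodes, the at most $nQ'+1$ points and the finitely many allocations. For large $p_0$, the probability that any of the ideal runs is bad is at most $1/2$. Hence some choice of the $u_\alpha$ makes this probability, over the seed alone, at most $1/2$.

If a child $\alpha'$ of $\alpha$ has $z_{\alpha'}<1/4$, then $G_\alpha$ vanishes near the query point. So an ideal run that is not bad coincides with the real run. Its output has $z_o<1/4$, which gives $\|\hat\theta-\theta^*\|\ge\frac34a_o$.
\end{proof}

\subsection{Proofs of the main results}
\noindent{\bf Proof of Theorem \ref{thm:upper}:}
\begin{proof}
A block has at most $\lceil M/n\rceil\le\min\{m,2M/n\}$ samples. If $s=1$, an agent stores one block. If $s\ge2$, it stores at most $d_0^s\le c/2$ blocks, hence at most $m$ samples. Each $F_r$, and thus each $h_i$, is $2L$-smooth. For $s\ge2$, apply $\|H^s-J\|\le200^{-s}$ to the vectors $\nabla F_r(x)-\nabla F_r(x')$. This gives \eqref{eq:sim} with $\delta=2L\cdot200^{-s}$, and Proposition \ref{prop:descent} yields the first claim.

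Let $T\ge n$. Then $T\ge s$, so $\bar k=\lceil18T/s\rceil=\mathcal O(T/s)$ iterations suffice. Each iteration uses $\mathcal O(ms)$ queries per agent and $2g=\mathcal O(1+s/\ln(1/\rho))$ rounds. Every entry of $W^t$ is within $\rho^t$ of $1/n$, so the diameter is at most $1+\ln n/\ln(1/\rho)$. This bounds the cost of the initialization. Since $s=\Theta(\ln(2c))$, the second claim follows.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}:}
\begin{proof}
Let $\mathcal A$ be the set of all patterns, so that $|\mathcal A|\le2^{MN}$. For a single fixed allocation, let $\mathcal A$ consist of one pattern that avoids it. Take $\mu$ from Proposition \ref{prop:regular}, and let $K$ be the least positive integer with $C_\mu2^{-K}\le a_o/2$. By \eqref{eq:amp} and the hypotheses on $T$ and $R$, we have $K\le T/(4C_\mu^4)$ if $C$ is large enough. Choose $p_0$ by Proposition \ref{prop:hard} with $Q'=KQ$ and $\varrho'=C_\mu2^K$. Theorem \ref{thm:transfer} then fixes $d$. Set
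$$f_j(x)=\frac{Lr^2}{C_\mu}\hat f_j(x/r),\qquad r=\frac{2C_\mu^2\sqrt\epsilon}L.$$
Each $f_j$ is $L$-smooth, and $f(0)-\inf f\le Lr^2K\le\Delta$.

Given an $(R,Q)$-algorithm for the $f_j$, answer its queries by Theorem \ref{thm:transfer}(2) and output $\hat\theta(\hat x/r)$. A query to sample $j$ uses only $\Phi_j$, so this is an $(R,Q')$-algorithm for \eqref{eq:hard} under the same allocation. Take the vectors $u_\alpha$ from Proposition \ref{prop:hard}. On the event described there, the error exceeds $C_\mu2^{-K}$. By Theorem \ref{thm:transfer}(3), $\|\nabla\hat f(\hat x/r)\|>1/C_\mu$, that is, $\|\nabla f(\hat x)\|^2>4\epsilon$.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:main}:}
\begin{proof}
The conclusion of Theorem \ref{thm:lower} gives $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon$ for every allocation rule. So a $(D,\lambda)$-partition yields $R^*=\Omega(T/\lambda)$ once $T$ exceeds a constant multiple of $MN$. Note that $N\le n$.

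(1) Group the agents arbitrarily into cells of $\lfloor3M/(4m)\rfloor\ge3M/(8m)$ agents, with one cell possibly smaller. Then $N\le4c$ and $MN\le4nm$, and this is a $(1,\ln(2N))$-partition. On the complete graph, Theorem \ref{thm:upper} with $W=J$ gives the upper bound.

(2) Take single agents as cells, $D=1$ and $\lambda=\ln(8q)$. At most $q^r$ agents have distance $r$ to a given agent, so the sum in Definition \ref{def:part}(2) is at most $\frac18+\frac17$. Thus $R^*=\Omega(T/\ln(2q))$. Combine this with (1) and Theorem \ref{thm:upper}.

(3) Let $D$ be the largest integer with $(3D-2)^\nu\le3M/(4m)$. Then $D\ge1$ and $D=\Theta((M/m)^{1/\nu})$. Cut the grid into boxes of side $D$, truncated at the boundary. The agents at distance less than $D$ from a box lie in a box of side $3D-2$. Two boxes whose indices differ by $k$ in the maximum norm are at distance at least $(k-1)D$. So the sum in Definition \ref{def:part}(2) is at most $\sum_{k\ge0}(2k+1)^\nu e^{-\lambda D\max\{1,k-1\}}$. This is at most $1/2$ when $\lambda D$ is a large constant depending on $\nu$, so $R^*=\Omega(DT)$.

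For the upper bound, store one copy of the data in a subgrid of side $\lceil(M/m)^{1/\nu}\rceil$ and run $\lceil2T\rceil$ steps of gradient descent with step-size $1/L$. Each exact gradient costs $\mathcal O(D)$ rounds.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor:sim}:}
\begin{proof}
The upper bound is Proposition \ref{prop:descent} with $W=J$, $g=1$ and $s=\max\{1,\lfloor\log_{200}(2L/\delta)\rfloor\}$.

For the lower bound, let $k=\lceil\log_{200}(L/\delta)\rceil$, $M=n$ and $m=c=d_0^k$. The hypothesis on $n$ gives $m\le M/2$. Let agent $i$ store the support of row $i$ of $H^k$. For any $L$-smooth samples, the functions $h_i=\sum_j[H^k]_{ij}f_j$ are $L$-smooth, have mean $f$ and satisfy \eqref{eq:sim}. A query to $h_i$ costs at most $m$ sample queries. Apply the last sentence of Theorem \ref{thm:lower} to this allocation, with the partition from part (1) above. For that partition, $\lambda=\ln(2N)=\mathcal O(\ln(2L/\delta))$.
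\end{proof}

\section{Conclusion}\label{sec:conclusion}
This paper has treated the allocation of samples as part of the design of a distributed non-convex method. For $n\le M$ and $m\le M/2$, at high accuracy and without dependence on the dimension, it has determined the optimal number of rounds up to constant factors on complete graphs, expanders and grids. On a complete graph, $c$ copies of the data save a factor $\Theta(\ln(2c))$, and GT-DR attains this saving. Three questions are not settled here: a matching formula for every network, the same constant-factor bounds in polynomial dimension, and whether the optimal number of rounds with replication is compatible with optimal gradient complexity.

\section{Appendix}
\subsection{Proof of Proposition \ref{prop:descent}}\label{app:descent}
\begin{proof}
Fix an iteration, omit its index, and mark the next one by $+$. Let $w^0=\bar x$ and $w^{t+1}=w^t-\eta\nabla f(w^t)$ be exact gradient descent. Define
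\begin{align*}
&X=|x-\bar x|,\quad Y=|y-\bar y|,\quad V=2^s(3X+\eta Y),\\
&S^2=\eta^2\sum_{t<s}\|\nabla f(w^t)\|^2,\quad E_t=|z^t-w^t|,
\end{align*}
and $E=V+S/100$. Then $\|w^t-\bar x\|\le\sqrt s\,S$ for $t\le s$. Since $W$ is doubly stochastic, $\bar y=\frac1n\sum_i\nabla h_i(x_i)$, so $|y-\nabla f(\bar x)|\le Y+2LX$.

The direction used by agent $i$ at step $t$, minus $\nabla f(w^t)$, equals
\begin{align*}
&[\nabla h_i(z_i^t)-\nabla h_i(w^t)]+[\nabla h_i(\bar x)-\nabla h_i(x_i)]\\
&+[y_i-\nabla f(\bar x)]+[\nabla(h_i-f)(w^t)-\nabla(h_i-f)(\bar x)].
\end{align*}
If $s=1$, only $t=0$ occurs and the last bracket vanishes. Otherwise \eqref{eq:sim} applies to it, because $w^t$ does not depend on $i$. Using $2L\eta=1$, we obtain
$$E_{t+1}\le2E_t+2X+\eta Y+200^{-s}\sqrt s\,S,\qquad E_0=X.$$
Since $100^{-s}\sqrt s\le1/100$, it follows that
\begin{align}\label{eq:Et}
E_t\le2^{t-s}E,\qquad0\le t\le s.
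\end{align}

Mixing gives $X^+\le\rho^gE$ and $|x^+-w^s|\le E$. Hence $|x^+-x|\le E+\sqrt s\,S+X$, and
$$\eta Y^+\le\rho^g(\eta Y+|x^+-x|)\le\rho^g(2E+\sqrt s\,S).$$
Thus $V^+\le(5E+S)/100$, which implies
\begin{align}\label{eq:V}
(V^+)^2\le(V^2+S^2)/200 .
\end{align}

Gradient descent satisfies $\eta f(w^s)\le\eta f(\bar x)-\frac34S^2$ and $\eta\|\nabla f(w^s)\|\le\frac32S$. As $\|\bar x^+-w^s\|\le E$, smoothness gives
\begin{align*}
\eta f(\bar x^+)-\eta f(\bar x)&\le-\tfrac34S^2+\tfrac32SE+\tfrac14E^2\\
&\le-\tfrac12S^2+\tfrac52E^2\le-0.49S^2+5V^2.
\end{align*}
Together with \eqref{eq:V}, this shows that $\eta f(\bar x)+6V^2$ decreases by at least $(S^2+V^2)/3$ per iteration. Initially $V=0$, so the sum of $S^2+V^2$ over all iterations is at most $3\eta\Delta$. Finally, \eqref{eq:Et} gives
$$\frac{\eta^2}n\sum_{t<s}\sum_i\|\nabla f(z_i^t)\|^2\le2S^2+\frac{E^2}6\le3(S^2+V^2).$$
Summing over the iterations and dividing by $\eta^2s\bar k$ yields the bound $9\Delta/(\eta s\bar k)=18L\Delta/(s\bar k)$.
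\end{proof}

\subsection{Proof of Lemma \ref{lem:fold}}\label{app:fold}
\begin{proof}
Draw independent standard Gaussian vectors $g_1,\dots,g_k\in\R^p$, put $d_1=2k$, and let
$$\varphi(w)=k^{-1/2}\big(\cos\langle g_i,w\rangle,\sin\langle g_i,w\rangle\big)_{i=1}^k .$$
Then $\|\varphi\|=1$ and $\|D\varphi(w)u\|^2=\frac1k\sum_i\langle g_i,u\rangle^2$. By H\"older's inequality, $\|D^r\varphi(w)\|^2\le\sup_{\|u\|=1}\frac1k\sum_i\langle g_i,u\rangle^{2r}$. The corresponding Gaussian moments for $r=1,2,3$ are $1,3,15$. Also, for $\|w-w'\|=t$,
$$\mathbb E\|\varphi(w)-\varphi(w')\|^2=2-2e^{-t^2/2}\ge\tfrac34\min\{t^2,1\}.$$
By the uniform law of large numbers on compact sets, for large $k$ there is a realization with $\|D^r\varphi\|\le5$ for $r\le3$, with $\|D\varphi(w)u\|\ge0.9\|u\|$, and with
\begin{align}\label{eq:sep}
\|\varphi(w)-\varphi(w')\|\ge\tfrac12\min\{\|w-w'\|,1\}
\end{align}
for all $w,w'\in\mathbb B_{\varrho+1}$ at distance at least $0.1$. At a distance $t<0.1$, Taylor's formula gives the lower bound $0.9t-2.5t^2$, so \eqref{eq:sep} holds on all of $\mathbb B_{\varrho+1}$.

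For $v\in\mathcal U$, pick $w_0\in\mathbb B_\varrho$ with $\|v-\varphi(w_0)\|<r_0$, and minimize $\frac12\|v-\varphi(w)\|^2$ over $\mathbb B_{\varrho+1}$. By \eqref{eq:sep}, every minimizer lies in the open ball of radius $4r_0$ about $w_0$. On this ball, $\|v-\varphi(w)\|\le21r_0$, so the Hessian is at least $0.81-105r_0\ge1/2$. The minimizer is therefore unique, and we call it $\pi(v)$. Clearly $\pi(\varphi(w))=w$ on $\mathbb B_\varrho$.

The implicit function theorem, applied to
$$D\varphi(\pi(v))^T\big(\varphi(\pi(v))-v\big)=0,$$
shows that $\pi$ is $C^\infty$. Differentiating this identity once and twice expresses $D\pi$ and $D^2\pi$ as sums of compositions of the inverse Hessian, the residual $\varphi(\pi(v))-v$ and the first three derivatives of $\varphi$. All of these have operator norms bounded by absolute constants.
\end{proof}

\subsection{Proof of Proposition \ref{prop:test}}\label{app:test}
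\begin{proof}
For $v\in\mathcal U$, write $w=\pi(v)$ and $e^\perp(v)=v-\varphi(w)$, and put
$$U_0(v)=\|e^\perp(v)\|^2+(\|w\|-2^K)_+^2 .$$
On $\mathcal U$, the gradient of $U_0$ is bounded and locally Lipschitz with absolute constants. Let $\varepsilon_0=r_0^2/8$. If $U_0(v)\le2\varepsilon_0$, then $w\in\mathbb B_\varrho$ and $v$ is within $r_0/2$ of $\varphi(\mathbb B_\varrho)$. So $\{U_0\le2\varepsilon_0\}$ lies in a compact subset of $\mathcal U$. A function on $\mathcal U$ that is constant on $\{U_0\ge2\varepsilon_0\}$ thus extends by that constant to $\R^{d_1}$, with the same derivative bounds.

With the cutoff $\chi_0$ of Section \ref{sec:analysis}, set
$$\Gamma(v)=\chi_0\big(U_0(v)/(2\varepsilon_0)\big)\,\varphi(2w).$$
This map satisfies (a) and (c).

Next, let $\Psi_j(w)=\omega^2\Phi_j(w/\omega)$, with average $\Psi$, and let $w^*=\omega\theta^*$. Each $\Psi_j$ is nonnegative and $1$-smooth and vanishes at $w^*$, and $\Psi$ satisfies \eqref{eq:rsi} about $w^*$. Fix a nondecreasing $C^\infty$ function $\psi\le1$ that is the identity on $[0,\varepsilon_0]$ and constant on $[2\varepsilon_0,\infty)$. Define
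$$U_j(v)=U_0(v)+\Psi_j(\pi(v)),\qquad\tau_j=\psi(U_j),$$
and let $U$ be the average of $U_1,\dots,U_M$. Since $\|\nabla\Psi_j\|^2\le2\Psi_j$, the gradient of $U_j$ is bounded and locally Lipschitz on $\{U_j<1\}$, with absolute constants. Elsewhere $\tau_j$ is locally constant. This proves (c) and the statement about queries. As $\tau\ge0$ vanishes at $\varphi(w^*)$, the upper bound in \eqref{eq:t1} follows from (c).

On $\mathcal U$ we have $\|e\|\le\|e^\perp\|+5\|w-w^*\|$, so
\begin{align}\label{eq:split}
\|e\|^2\le26\big(\|e^\perp\|^2+\|w-w^*\|^2\big).
\end{align}
Since $\Psi\ge\frac\mu2\|w-w^*\|^2$ and $\Psi_j\le\frac12\|w-w^*\|^2$, we get $U\ge\frac\mu{52}\|e\|^2$ and $U_j\le U/\mu$. Where $U>0$, it follows that
$$\tau_j\ge\min\{U_j,\varepsilon_0\}\ge U_j\min\{1,\mu\varepsilon_0/U\}.$$
Averaging gives $\tau\ge\min\{U,\mu\varepsilon_0\}$. Outside $\mathcal U$, $\tau\ge\varepsilon_0$. This proves \eqref{eq:t1} with $\gamma_0=\mu\varepsilon_0\le\mu/52$.

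Finally, let $\|e\|<r_0$. The segment from $\varphi(w^*)$ to $v$ lies in $\mathcal U$. So $e^\perp$ and $w-w^*$ are $\mathcal O(\|e\|)$, and Taylor's formula gives
\begin{align*}
De^\perp(v)\,e&=e^\perp(v)+\mathcal O(\|e\|^2),\\
D\pi(v)\,e&=w-w^*+\mathcal O(\|e\|^2).
\end{align*}
The function $(\|w\|-2^K)_+^2$ is convex and $2$-smooth and is minimized at $w^*$. Using \eqref{eq:rsi} and \eqref{eq:split},
\begin{align*}
\langle\nabla U(v),e\rangle&\ge2\|e^\perp\|^2+\mu\|w-w^*\|^2-\mathcal O(\|e\|^3)\\
&\ge\tfrac\mu{26}\|e\|^2-\mathcal O(\|e\|^3).
\end{align*}
Moreover, $U_j=\mathcal O(\|e\|^2)$ for all $j$. For $r_1$ small enough in terms of $\mu$, we thus have $\tau=U$ near every $v$ with $\|e\|\le r_1$, and \eqref{eq:t2} follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:regular}}\label{app:regular}
\begin{proof}
By construction, $\|\theta^*\|=1$. At $\theta^*$, all $z_\alpha$ and all gates equal $1$, so $\Lambda_\alpha(\theta^*)=0$. In general,
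$$\Lambda_\alpha/a_\alpha^2\ge\tfrac12z_\alpha^2+G_\alpha\big(\tfrac12-\zeta(z_\alpha)\big).$$
The right side is affine in $G_\alpha\in[0,1]$. It is nonnegative at both endpoints, because $|\zeta(z)|\le|z|$. Hence $\Lambda_\alpha\ge0$.

Regard $Z=\sum_{\alpha'}\xi(z_{\alpha'})^2$ as a function of the children's coordinates $z_{\alpha'}$. Its Hessian is diagonal and bounded, and $\|\nabla Z\|^2=\mathcal O(Z)$. Since $\chi_0$ vanishes on $[1,\infty)$, the gradient and Hessian of $G_\alpha=\chi_0(Z)$ in these coordinates are bounded by absolute constants, whatever the number of children. As $a_{\alpha'}\ge a_\alpha$, the function $\Lambda_\alpha$ is $\mathcal O(1)$-smooth in $\theta$, uniformly in $B$. Each block occurs in at most two of the $\Lambda_\alpha$. So every $\Phi_j$ is $1$-smooth for an absolute $C_1$.

It remains to prove \eqref{eq:rsi}. Let $e=\theta-\theta^*$, and let $E_\alpha^2=\sum_{\alpha'}\|e_{\alpha'}\|^2$, summed over the children of $\alpha$. Note that $a_\alpha|z_\alpha-1|\le\|e_\alpha\|$. Differentiation gives
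\begin{align*}
\langle\nabla\Lambda_\alpha,e\rangle={}&\|e_\alpha\|^2+a_\alpha^2\big(1-G_\alpha\zeta'(z_\alpha)\big)(z_\alpha-1)\\
&+a_\alpha^2\big(\tfrac12-\zeta(z_\alpha)\big)\langle\nabla G_\alpha,e\rangle .
\end{align*}

Suppose that all children have $z_{\alpha'}\ge3/4$. Then $G_\alpha=1$ and $\nabla G_\alpha=0$. The second term is nonnegative unless $z_\alpha<-3$, and in that case it is at least $-\frac14\|e_\alpha\|^2$.

Otherwise, some child has $\|e_{\alpha'}\|\ge Ba_\alpha/4$, so $a_\alpha\le4E_\alpha/B$. The second term is at least
$$-a_\alpha\|e_\alpha\|\ge-\tfrac14\|e_\alpha\|^2-16E_\alpha^2/B^2 .$$
Also $|\langle\nabla G_\alpha,e\rangle|=\mathcal O(E_\alpha/(Ba_\alpha))$, so the third term is $\mathcal O(E_\alpha^2/B^2)$.

In both cases, for a large absolute $B$,
$$\langle\nabla\Lambda_\alpha,e\rangle\ge\tfrac34\|e_\alpha\|^2-\tfrac14E_\alpha^2 .$$
Each node has at most one parent, so the sum over $\alpha$ is at least $\frac12\|e\|^2$. Since $\Phi=\frac{\lceil M/4\rceil}{MC_1}\sum_\alpha\Lambda_\alpha$, inequality \eqref{eq:rsi} holds with $\mu=1/(8C_1)$.
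\end{proof}

\end{document}
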